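# Guided Training of Predictive Coding Machines Has Optimal Rate $4^{\log^* N}/N^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive coding machine trains an encoder on targets that accelerated proximal gradient computes from the encoder's own codes. The encoder does not hit a target. In one epoch it only covers a fraction of the distance. We ask whether any choice of targets gives the accelerated rate $1/N^2$ in the number $N$ of epochs. The answer is no, by an unexpectedly small margin. If each epoch contracts the distance to the target by a fixed factor $\alpha\in(0,1)$, the minimax rate of deterministic guides on smooth convex objectives is $\Theta(4^{\log^*N}/N^2)$, where $\log^*$ is the iterated logarithm. We also determine the dependence on $\alpha$ up to absolute constants. The upper bound nests accelerated proximal gradient inside itself and covers composite objectives. The lower bound shows that the factor 4 lost at each level of nesting is unavoidable. For the least-squares models of compressed sensing and image denoising, a different guide attains $O(1/N^2)$.

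## Introduction

Sparse and low-rank codes are minimizers of convex objectives, and they are slow to compute. A standard remedy is to train an encoder that predicts them (Gregor and LeCun 2010). Li, Liu, and Fu (2018) call such a model a predictive coding machine (PCM) and train it by gradient descent guided by accelerated proximal gradient (GDgAPG). This method applies one step of accelerated proximal gradient (APG) (Beck and Teboulle 2009) to the current codes, regresses the encoder on the result, and repeats. Their Remark 2 reports one or two epochs per APG step and states a rate of order $1/m^2$ after $m$ steps.

This suggests a basic question. *Can a learner that only moves part of the way to its target be accelerated, and what is the best rate per epoch?* Three lines of work come close to it.

First, training on successive targets in output space has been analyzed by Johnson and Zhang (2020) and Lavington et al. (2023). The closest work is that of D'Orazio et al. (2025), whose $\alpha$-descent condition is our assumption on the learner. Their targets are plain gradient steps, and their rates are not accelerated.

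Second, APG tolerates errors that decay polynomially fast (Schmidt, Le Roux, and Bach 2011). A logarithmic number of epochs per target produces such errors, and so gives a rate of order $(\log N)^2/N^2$. This is the best guarantee we know how to extract from earlier work. Agarwal et al. (2024) allow errors proportional to the last step, with a ratio that is small in terms of the condition number. Relative gradient errors (Kornilov et al. 2023; Vasin and Gasnikov 2026) form a different model. There the error is unobserved, whereas here the gradient is exact at a known but unintended point.

Third, classical oracle lower bounds (Nemirovski and Yudin 1983; Drori 2017) let the algorithm query any point. They give order $1/N^2$ and cannot show that an imperfect learner costs anything.

In this paper, we improve both bounds until they meet. Our contributions are as follows.

- We give a nested guide with rate $O(4^{\log^*N}/N^2)$ for every fixed $\alpha<1$ and every convex composite objective. In contrast, GDgAPG with a fixed number of epochs per step has worst-case error $\Omega(1/N)$.
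- We prove a matching lower bound for all deterministic guides and every fixed $\alpha>0$. The two bounds also match in their dependence on $\alpha$.
- We attain $O(1/N^2)$ when the smooth term is quadratic. Quadratics are therefore strictly easier than general smooth convex functions here, although their classical rates have the same order.

**Notation.** The norm is Euclidean, or Frobenius for matrices. We set $\log^*s=0$ for $s\le1$ and $\log^*s=1+\log^*(\log_2s)$ otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## Optimal Guidance of a Predictive Coding Machine

We first formulate guided training as an oracle problem. We then describe the nested guide and state the matching bounds. Complete proofs are in the Supplementary Materials below.

### Problem formulation

The general coding problem behind PCM is
$$\min_{x\in\mathbb R^p}F(x)=f(x)+g(x).\tag{1}$$
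Here $f$ is convex with $L$-Lipschitz gradient, and $g$ is a known proper closed convex function, such as a multiple of the $\ell_1$ or nuclear norm. The vector $x$ collects the codes of all training samples. Let $x_t$ be the encoder's output after $t$ epochs. We assume that some minimizer $x^*$ satisfies $\|x_0-x^*\|\le R$, and we write $F^*=F(x^*)$.

A **guide** observes $x_t$, $f(x_t)$ and $\nabla f(x_t)$ at each time $t=0,\dots,N$. As in GDgAPG, the smooth term is evaluated only at codes that the encoder has produced. Before epoch $t$ the guide selects a target $y_t$, using everything seen so far. An **$\alpha$-learner** then produces any code satisfying
$$\|x_t-y_t\|\le\alpha\|x_{t-1}-y_t\|.\tag{2}$$
At the end the guide outputs a point, which may be $x_N$. It knows $L$, $\alpha$ and $N$.

Condition (2) is the $\alpha$-descent condition for an encoder that can interpolate. For example, suppose the codes are $WH$, where $W$ is a linear top layer and the feature matrix $H$ has full column rank. One gradient step on $W$ for the loss $\frac12\|WH-y_t\|^2$, with step size $\|H\|_{\rm op}^{-2}$, satisfies (2) with $\alpha=1-1/\operatorname{cond}(H^\top H)$.

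A fixed number of epochs per target destroys the acceleration of APG, even with the simplest learner.

**Proposition 1.** *Let the learner be $x_t=\alpha x_{t-1}+(1-\alpha)y_t$. Run $m$ iterations of GDgAPG with step size at most $1/L$ and exactly $q$ epochs per iteration. There is a two-dimensional Lasso problem on which the final code has error at least $\alpha^qLR^2/(4m)$.*

### GD guided by nested APG

Momentum steps are long, so the learner misses them by a large amount. Correcting each miss takes about $\log N$ epochs. We make long steps rare by using a whole run of APG as the proximal step of a slower APG.

A *routine* starts with the encoder at an arbitrary code $x$. It uses a fixed number of epochs, leaves the encoder at some $x'$, and returns two points $z,v$. We call it a **$(\Lambda,\sigma)$-routine**, where $0<\sigma\le1$, if for every $\alpha$-learner and every $u$,
$$2\Lambda\big(F(z)-F(u)\big)\le\|x-u\|^2-\|v-u\|^2-\sigma D^2,\tag{3}$$
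where $D=\max\{\|x'-x\|,\|z-x\|,\|v-x\|\}$.

The basic routine $\mathsf P_0$ uses no epochs and returns
$$z=v=\operatorname{prox}_{g/(2L)}\big(x-\nabla f(x)/(2L)\big).$$
Given a $(\Lambda,\sigma)$-routine $\mathsf P$, Algorithm 1 builds a stronger one.

---
**Algorithm 1** $\ \mathrm{Lift}(\mathsf P,m,q)$, started at the code $x$.

**Initialize:** $z_0=v_0=x$, $\ \epsilon=\frac1{m+1}$, $\ \lambda=(1-\epsilon)\Lambda$, $\ a_i=\frac{\lambda i}2$, $\ A_i=\frac{\lambda i(i+1)}4$.

**For** $i=1,\dots,m$:

- **Step 1:** Set $y_i=(A_{i-1}z_{i-1}+a_iv_{i-1})/A_i$.
- **Step 2:** Train for $q$ epochs on the target $y_i$. Call the resulting code $w_i$.
- **Step 3:** Run $\mathsf P$ from $w_i$, obtaining $(z_i,\hat v_i)$.
- **Step 4:** Set $G_i=(w_i-\hat v_i)/\Lambda$ and $v_i=v_{i-1}-a_iG_i$.

**Return** $(z_m,v_m)$.

---

Let $M_0=1$, let $M_1$ be the least power of 4 that is at least $256/\alpha$, and let $M_{j+1}=2^{\sqrt{M_j}}$ for $j\ge1$. Define
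$$q_j=\left\lceil\frac{5\ln M_j}{\ln(1/\alpha)}\right\rceil,\qquad \mathsf P_j=\mathrm{Lift}\big(\mathsf P_{j-1},\,M_j/M_{j-1},\,q_j\big).\tag{4}$$
The **nested guide** runs one of these routines, with the outermost loop shortened so that at most $N/2$ epochs are used. It spends the remaining epochs on the target $z$.

Accelerating inexact proximal steps is an established technique (Monteiro and Svaiter 2013; Carmon et al. 2022), and Kelner et al. (2022) use recursive acceleration for multiscale objectives. Losing a constant at each of $\log^*N$ levels is familiar from integer multiplication (Fürer 2009). Our main finding is that the loss is necessary here, down to the value of the constant.

### Convergence Guarantee

For $N\ge1$ and $\alpha\in(0,1)$, put
$$\nu=\lceil(1-\alpha)N\rceil,\qquad \Phi(N,\alpha)=\frac{4^{\max\{0,\ \log^*\nu-\log^*(1/\alpha)\}}}{\nu^2}.$$

**Theorem 1.** *For every problem (1) and every $\alpha$-learner, the nested guide returns a point $z$ with*
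$$F(z)-F^*\le C\,LR^2\,\Phi(N,\alpha),\qquad \|x_N-z\|\le CRe^{-\nu/3}.$$
*If $g=0$, the first bound also holds for the encoder's own code $x_N$.*

**Theorem 2.** *Fix $N,\alpha,L,R$, and let the dimension be sufficiently large in terms of $N$ and $\alpha$. For every deterministic guide there are a problem (1) with $g=0$ and an $\alpha$-learner for which the guide's output $\hat x$ satisfies*
$$F(\hat x)-F^*\ge c\,LR^2\,\Phi(N,\alpha).$$

**Remark 1.** For fixed $\alpha$ the minimax error is $\Theta(4^{\log^*N}LR^2/N^2)$. Equivalently, accuracy $\varepsilon LR^2$ takes $\Theta(\varepsilon^{-1/2}\,2^{\log^*(1/\varepsilon)})$ epochs. No fixed $\alpha>0$ permits the rate $1/N^2$, while $\alpha=1/\log\log N$ does.

**Remark 2.** The number 4 has a different source in each proof. In Theorem 1, $m$ steps of APG multiply $\Lambda$ by $m^2/4$. In Theorem 2, a guide that moves far is blinded by the learner's error for many epochs, so it must stay nearly still in order to learn anything. The adversary exploits this with $n$ affine functions whose slopes are $i^{-1/2}$, $1\le i\le n$, up to a common shift and scale. It gains the factor $\frac1n\big(\sum_{i\le n}i^{-1/2}\big)^2\to4$.

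**Remark 3.** Theorem 2 concerns guarantees that hold for all learners satisfying (2). It does not assert that a particular architecture behaves like the worst such learner.

## Compressed Sensing and Image Denoising

In both applications of PCM, $f$ is a least-squares loss. Its gradient is affine, so the guide knows it on the affine hull of all previous codes. The encoder then only has to explore the part of each step that leaves this hull, and that part is short.

**Theorem 3.** *There is a deterministic guide such that, for every convex quadratic $f$, every $g$ and every $\alpha$-learner, its output $z$ satisfies*
$$F(z)-F^*\le CLR^2/\nu^2,\qquad\|x_N-z\|\le CRe^{-\nu/3}.$$

This guide uses $\lceil3/(1-\alpha)\rceil$ epochs per proximal step, followed by a final fit to $z$. Under (2), sparse and low-rank PCM can therefore be trained at the accelerated rate with a constant number of epochs per step, provided the targets are changed.

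## Conclusion

We determined the optimal rate for guiding a learner that only contracts its distance to each target. Acceleration survives every fixed contraction factor below one, at the price of a factor of exact order $4^{\log^*N}$. This factor disappears for least-squares coding. Our hard objective is built in response to the guide, and we leave open whether randomized guides can do better.

## Supplementary Materials

### Proof of Proposition 1

Put $\rho=\alpha^q$ and $\lambda=\rho LR/(2m)$. Take $F(x)=\frac L2(x^{(2)})^2+\lambda\|x\|_1$ and start at $(R,0)$. The second coordinate stays zero. Let $\xi_i$ be the first coordinate of the code at the start of iteration $i$, and let $\tau\le1/L$ be the step size.

While $\xi_i\ge R/2$, the proximal point is $z_{i+1}=\xi_i-\tau\lambda$. The GDgAPG target is $z_{i+1}+\theta_i(z_{i+1}-z_i)$, where $\theta_1=0$ and $0\le\theta_i\le1$. Hence the decrements $\delta_i=\xi_i-\xi_{i+1}$ obey
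$$\delta_i=(1-\rho)(\tau\lambda+\theta_i\delta_{i-1}).$$
By induction, $0\le\delta_i\le\tau\lambda/\rho\le R/(2m)$ and $\xi_{i+1}\ge R/2$ for $i\le m$. The final error is at least $\lambda R/2$. ∎

### Proof of Theorem 1

First, $\mathsf P_0$ is a $(\frac1{2L},\frac12)$-routine. Indeed, with $\Lambda=\frac1{2L}$ we have
$$f(z)\le f(u)+\langle\nabla f(x),z-u\rangle+\tfrac L2\|z-x\|^2,\qquad g(z)\le g(u)+\big\langle\tfrac{x-z}\Lambda-\nabla f(x),z-u\big\rangle.$$
Adding these and using $2\langle x-z,z-u\rangle=\|x-u\|^2-\|z-u\|^2-\|x-z\|^2$ gives (3).

In Algorithm 1, let $D_i$ be the quantity $D$ of the $i$-th call of $\mathsf P$, and let $E_i=\|w_i-y_i\|$.

**Lemma 1.** *For any $\epsilon\in(0,1)$ and any points $w_i$, Steps 1, 3 and 4 give, for every $u$,*
$$2A_m\big(F(z_m)-F(u)\big)\le\|x-u\|^2-\|v_m-u\|^2-\sum_{i=1}^m\frac{A_i}\Lambda\Big(\sigma D_i^2-\frac{E_i^2}\epsilon\Big).\tag{5}$$

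*Proof.* Write $S_i=\sigma D_i^2-E_i^2/\epsilon$. Expand (3) with $\hat v_i=w_i-\Lambda G_i$, and use $\langle G_i,w_i-y_i\rangle\le\frac{\epsilon\Lambda}2\|G_i\|^2+\frac{E_i^2}{2\epsilon\Lambda}$. For every $u'$ this gives
$$F(z_i)-F(u')\le\langle G_i,y_i-u'\rangle-\tfrac\lambda2\|G_i\|^2-\tfrac{S_i}{2\Lambda}.$$
Add the cases $u'=z_{i-1}$ and $u'=u$ with weights $A_{i-1}$ and $a_i$, omitting terms with weight $A_0=0$. Since $A_i=A_{i-1}+a_i$ and $a_i^2\le\lambda A_i$,
$$\begin{aligned}A_i(F(z_i)-F(u))-A_{i-1}(F(z_{i-1})-F(u))&\le a_i\langle G_i,v_{i-1}-u\rangle-\tfrac{a_i^2}2\|G_i\|^2-\tfrac{A_iS_i}{2\Lambda}\\&=\tfrac12\|v_{i-1}-u\|^2-\tfrac12\|v_i-u\|^2-\tfrac{A_iS_i}{2\Lambda}.\end{aligned}$$
Sum over $i$. ∎

**Lemma 2.** *If $m\ge2$ and $\alpha^{2q}\le\sigma/(72m^8)$, then $\mathrm{Lift}(\mathsf P,m,q)$ is an $(m^2\Lambda/4,\ \sigma/m^8)$-routine.*

*Proof.* With $\epsilon=1/(m+1)$ we have $1/3\le A_i/\Lambda\le A_m/\Lambda=m^2/4$ for $1\le i\le m$. Put $B=\max D_i$, $E=\max E_i$ and $\delta=\alpha^q\le1/(4m)$.

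Since $\Lambda\|G_i\|\le B$, we have $\|v_i-x\|\le m^2B/4$. By induction, $y_i$ is within $m^2B/4+(i-1)(B+E)$ of $x$, and both $z_i$ and the code after the $i$-th call are within $m^2B/4+i(B+E)$. All these points thus lie within $\rho=m^2B+mE$ of $x$.

By (2), $E\le2\delta\rho$. Hence $E\le4\delta m^2B$ and $\rho\le2m^2B$. The sum in (5) is therefore at least
$$\frac{\sigma B^2}3-\frac{m^3(m+1)}4E^2\ge\Big(\frac\sigma3-6m^8\delta^2\Big)B^2\ge\frac{\sigma B^2}4\ge\frac{\sigma\rho^2}{m^8}.\qquad∎$$

By (4), $\alpha^{2q_j}\le M_j^{-10}\le M_j^{-8}/144$. Lemma 2 and induction show that $\mathsf P_j$ is an $\big(M_j^2/(2L4^j),\ M_j^{-8}/2\big)$-routine.

*Counting epochs.* The number $T_j$ of epochs used by $\mathsf P_j$ satisfies $T_j/M_j=\sum_{i=1}^jq_i/M_{i-1}$. Since $\ln(1/\alpha)\ge1-\alpha$, we have $q_1\le41/(1-\alpha)$, and $q_i\le5\sqrt{M_{i-1}}/(1-\alpha)$ for $i\ge2$. Also $M_1\ge256$ and $M_{i+1}\ge M_i^2$. Consequently
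$$\sum_{i\ge1}q_i/M_{i-1}\le42/(1-\alpha).$$

Let $W=\lfloor(1-\alpha)N/84\rfloor$. If $W=0$, set $J=0$ and $m=1$. Otherwise let $J$ be the largest index with $M_J\le W$, and let $m=\lfloor W/M_J\rfloor$. The guide runs $\mathsf P_J$ if $m=1$, and $\mathrm{Lift}(\mathsf P_J,m,q_{J+1})$ if $m\ge2$. Lemma 2 applies in the second case because $mM_J<M_{J+1}$.

This uses at most $N/2$ epochs. With $M=mM_J$ we have $c\nu\le M\le\nu$, and the routine has
$$\Lambda\ge M^2/(2L4^{J+1}),\qquad\sigma\ge M^{-8}/2.$$

*Counting levels.* For $j\ge1$, the numbers $U_j=\sqrt{M_j}/4$ satisfy $U_{j+1}\ge2^{U_j}$, and $U_1\ge\log_2(1/\alpha)$. If $J\ge1$, it follows that
$$\log^*\nu\ge\log^*U_J\ge J-2+\log^*(1/\alpha).$$

Now (3) with $u=x^*$ gives $F(z)-F^*\le R^2/(2\Lambda)\le CLR^2\Phi$. It also gives $D\le\sqrt2\,\nu^4R$. The remaining epochs therefore yield $\|x_N-z\|\le2D\alpha^{N/2}\le CRe^{-\nu/3}$. If $g=0$, smoothness gives $F(x_N)-F^*\le2(F(z)-F^*)+L\|x_N-z\|^2$, which proves the last claim. ∎

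### Proof of Theorem 2

Notation in this proof is independent of the preceding one. By scaling and translation, take $L=1$ and $x_0=0$. As in Guzmán and Nemirovski (2015), the objective is a smoothed maximum of pieces that are revealed over time. The learner puts its error in directions orthogonal to everything seen before, in the spirit of Knyazev and Lashuk (2007).

#### The learner

Put
$$\gamma=\frac\alpha{\sqrt{1-\alpha^2}},\qquad k=\lceil\gamma^2\rceil,\qquad\gamma_j^2=2^{-j-1}\gamma^2,\qquad\beta_j=\alpha\exp(-2^{j+2}).$$
There are *levels* $j=0,\dots,J$, with $J$ chosen at the end. A **history** consists of codes $x_t$ and an orthonormal family of *frame vectors* $a_{t,j},u_{t,j},e_{t,j}$, $t\ge0$, such that for $t\ge1$
$$x_t=x_{t-1}+\Delta_t+\|\Delta_t\|\sum_j\gamma_je_{t,j}.\tag{6}$$
The frame vectors of time $t$ are required to be orthogonal to $x_0,\dots,x_{t-1}$ and to $\Delta_t$. In particular, $a_{t,j}\perp x_t$.

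Given the target $y_t$, our learner sets $\Delta_t=(1-\alpha^2)(y_t-x_{t-1})$, picks such frame vectors, and applies (6). It satisfies (2), because
$$\|x_t-y_t\|^2\le\big(\alpha^4+(1-\alpha^2)^2\gamma^2\big)\|x_{t-1}-y_t\|^2=\alpha^2\|x_{t-1}-y_t\|^2.$$

Let $Q^j_{s,t}$ be the orthogonal projection onto $\operatorname{span}\{e_{r,j}:s<r\le t\}$. The next lemma says that movement leaves an error that cannot be removed within $k$ epochs.

**Lemma 3.** *In every history, $\|Q^j_{s,t}x_t\|\ge\beta_j\|x_t-x_s\|$ whenever $s\le t\le s+k$.*

*Proof.* Let $Y_r=\|Q^j_{s,r}x_r\|$ and $Z_r=\|Q^j_{s,r-1}(x_{r-1}+\Delta_r)\|$. Then $Y_r^2=Z_r^2+\gamma_j^2\|\Delta_r\|^2$. By Cauchy–Schwarz,
$$Y_{r-1}^2\le(Z_r+\|\Delta_r\|)^2\le(1+2/\gamma_j^2)\big(Z_r^2+\tfrac12\gamma_j^2\|\Delta_r\|^2\big).$$
Hence $Y_r^2\ge(1+2/\gamma_j^2)^{-1}Y_{r-1}^2+\frac12\gamma_j^2\|\Delta_r\|^2$. Put $\Sigma=\sum_{s<r\le t}\|\Delta_r\|^2$. Since $k-1\le\gamma^2$, iterating gives
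$$Y_t^2\ge\exp(-2^{j+2})\,2^{-j-2}\gamma^2\,\Sigma.$$
On the other hand, (6) gives $\|x_t-x_s\|\le(\sqrt k+\gamma)\sqrt\Sigma\le2\sqrt{k\Sigma}$. The claim follows from $\gamma^2/k\ge\alpha^2$ and $2^{j+4}\le\exp(2^{j+2})$. ∎

#### Barriers

A **window** is a set of times $\{s,\dots,s+k-1\}$ whose start $s$ is a multiple of $k$. Let $I$ be a union of consecutive windows. Let $V$ be the span of the frame vectors with time in $I$ and level at most $j$, and let $\Pi$ be the orthogonal projection onto $V$.

Consider a finite family $\mathcal P$ of convex quadratic functions of $\Pi x$, called *pieces*. Each piece has a *release time* in $I$. Call $z$ a **shadow** of $x$ if
$$\Pi(x-z)\in\operatorname{conv}\big(\{0\}\cup\{\nabla\psi(z):\psi\in\mathcal P\}\big).$$
The proximal points used later will be shadows. The family is a **level-$j$ $(d,K)$-barrier** on $I$ if the following conditions hold.

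- **(B1)** Every piece is at most $0$ at every shadow of $0$.
- **(B2)** For $t\in I$ and every shadow $z$ of $x_t$, the maximum $\max_{\psi\in\mathcal P}\psi(z)$ is at least $-d$ and is attained by a piece released at or before time $t$.
- **(B3)** Some $w\in V$ with $\|w\|^2\le K$ satisfies $\langle\nabla\psi(z),w\rangle\le-\sqrt d$ for all pieces $\psi$ and all $z$.

Call $(j,M,K)$ **attainable** if, for every $d>0$ and every interval of $M$ windows, some rule turns every history into a level-$j$ $(d,K)$-barrier. The rule must be causal: the pieces released at time $t$ depend only on the history up to time $t$.

It suffices to give such a rule for one value of $d$. Indeed, for $\theta>0$, apply the rule to the history $(x_t/\theta)$ and replace each piece $\psi$ by $\theta^2\psi(\cdot/\theta)$. The result is a $(\theta^2d,K)$-barrier for the history $(x_t)$.

Both constructions below use the paraboloids
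$$P_{s,r}(x)=\rho\langle a_{s,j},x\rangle+\tfrac12\|Q^j_{s,r}x\|^2,$$
where $\rho>0$, $s\in I$ is a window start, and $r\in I$ satisfies $s\le r\le s+k$. The vectors $a_{\cdot,j}$ and $e_{\cdot,j}$ will enter the pieces only through these paraboloids, with at most one paraboloid per piece. For these vectors and any shadow $z$ of $x$, we therefore have
$$\langle a,x\rangle-\rho\le\langle a,z\rangle\le\langle a,x\rangle,\qquad\langle e,x\rangle=(1+\lambda_e)\langle e,z\rangle\quad\text{with }\lambda_e\in[0,1].$$
For a shadow $z$ of $x_t$, this has three consequences.

- **(i)** If $t\le s$, then $P_{s,r}(z)\le0$. The same holds for shadows of $0$.
- **(ii)** If $s\le t\le r$, then $P_{s,r}(z)=P_{s,t}(z)$.
- **(iii)** If $r\le t$, then $P_{s,r}(z)\ge\frac18\|Q^j_{s,r}x_t\|^2-\rho\|x_t-x_s\|-\rho^2$.

**Lemma 4.** *Let $c_0=1+4e^8$. Then $(0,M,c_0M^2)$ is attainable for every $M\ge1$.*

*Proof.* Take $j=0$ and $\rho=1$, and number the windows $i=0,\dots,M-1$. At time $t$ in window $i$, with start $s$, release $P_{s,t}-ic_0$. Set $d=Mc_0$. Property (B1) follows from (i).

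Let $z$ be a shadow of $x_t$, and put $X=\|x_t-x_s\|$. By (iii) and Lemma 3,
$$P_{s,t}(z)\ge\beta_0^2X^2/8-X-1\ge-c_0.$$
For the last step, note that $X=0$ if $k=1$, while $k\ge2$ implies $\alpha^2>1/2$ and so $2/\beta_0^2\le4e^8$. By (ii), later pieces of the same window have the same value at $z$ as the piece just released. By (i), pieces of later windows have value at most $-(i+1)c_0$. This proves (B2).

For (B3), take $w=-\sqrt d\sum_sa_{s,0}$, summing over window starts. ∎

#### Gaining a factor of four

Plain concatenation of $m$ barriers multiplies $K$ by $m^2$. The next lemma saves a factor close to 4.

**Lemma 5.** *Let $j\ge1$ and $K\ge1$. Let $n\ge64$ and $m$ be integers with $12/\beta_j^2\le2^n$ and $mn\ge2^{n^6}$. If $(j-1,n,K)$ is attainable, then so is*
$$\Big(j,\ mn,\ e^{6/\sqrt n}\,\frac{m^2K}4\Big).$$

*Proof.* **Construction.** Split $I$ into *blocks* $b=1,\dots,m$ of $n$ windows each. Group the blocks into *rounds* of $n^3$ blocks, the last round possibly shorter. The *anchor* $x^\circ$ of a round is the code at its first time. Let $u=u_{t_0,j}$, where $t_0=\min I$. Use $\rho=n$ in the paraboloids, and put
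$$h_i=i^{-1/2},\qquad\mu=\frac1n\sum_{i=1}^nh_i,\qquad\kappa=\sqrt{n/m}\le1.$$

We maintain $n$ affine functions, called *lines*:
$$\ell_i^b(x)=c_i^b+\kappa(h_i-\mu)\langle u,x\rangle,\qquad c_i^1=-1.$$
Write $T_b=\max_i\ell_i^b$. At the start of block $b$, let $H_b=T_b(x^\circ)$, and let $i_b$ be the **largest** index attaining this maximum. Define the next intercepts by
$$\ell_i^{b+1}(x^\circ)=\min\Big\{\ell_i^b(x^\circ),\ H_b-\frac{1+1/n}{i_b}\Big\}.\tag{7}$$
Lines only move down, so $T_{b+1}\le T_b$. Block $b$ contributes two kinds of pieces.

- *Inner pieces* $\ell^b_{i_b}+\psi$, where $\psi$ ranges over a level-$(j-1)$ $(1/i_b,K)$-barrier on block $b$. They keep their release times.
- *Masks* $\ell_i^{b+1}+P_{s,r}$, for all $i\le n$, all window starts $s$ in block $b$, and all $r\in I$ with $s\le r\le s+k$. Such a mask is released at time $r$.

This rule is causal. The subspaces of the inner barriers are orthogonal to each other and to all level-$j$ frame vectors. Projecting onto these subspaces shows that a shadow for the whole family is also a shadow for each inner barrier.

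**Total descent of the lines.** In block $b$, each line drops by at most $(1+1/n)/i_b$. Call the block *exceptional* if some line of index greater than $i_b$ drops. The sum of the intercepts falls by at most $1+1/n$ in an ordinary block, and by at most $2n$ in an exceptional block.

Every line that drops, including line $i_b$, attains the new maximum at $x^\circ$. Within a round, $i_b$ is therefore nondecreasing, and it increases strictly after an exceptional block. So each round has at most $n$ exceptional blocks.

There are at most $2m/n^3$ rounds. The sum of the intercepts thus falls by at most $m(1+5/n)$ in total. The slopes sum to zero and $m\ge n^2$, so for all $b\le m$ and all $z$,
$$T_{b+1}(z)\ge\frac1n\sum_ic_i^{b+1}\ge-d,\qquad\text{where } d:=\frac mn\Big(1+\frac6n\Big).\tag{8}$$

**Property (B1).** A shadow $z$ of $0$ has $|\langle u,z\rangle|\le\kappa$, so every line is at most $-1+\kappa^2\le0$ at $z$. Now apply (i) and the inner property (B1).

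**Property (B2).** Let $t$ lie in block $b$, and let $z$ be a shadow of $x_t$. We claim that
$$\text{some piece released by time $t$ has value at least }T_{b+1}(z)\text{ at }z.\tag{9}$$
Let $s_0<\dots<s_r$ be the window starts of the current round up to time $t$, and put $s_{r+1}=t$. Then $x_{s_0}=x^\circ$ and $r+1\le n^4$.

*Case 1: $P_{s_l,s_{l+1}}(z)\ge0$ for some $l\le r$.* The masks with this paraboloid have been released, and they belong to a block $b'\le b$. The largest of them has value at least $T_{b'+1}(z)\ge T_{b+1}(z)$.

*Case 2: all these paraboloids are negative at $z$.* We show that $x_t$ is close to the anchor. Put $X_l=\|x_t-x_{s_l}\|$, $Y_l=X_l+n$ and $Q_l=Q^j_{s_l,s_{l+1}}$. By (iii), $\|Q_lx_t\|\le\sqrt{8nY_l}$. By Lemma 3,
$$\|Q_lx_t\|\ge\beta_j\|x_{s_{l+1}}-x_{s_l}\|-X_{l+1}\ge\beta_jX_l-2X_{l+1}.$$
Therefore
$$\beta_jY_l\le2Y_{l+1}+\sqrt{8nY_l}\le2Y_{l+1}+\tfrac12\beta_jY_l+4n/\beta_j.$$
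Since $Y_{l+1}\ge n$, this gives $Y_l\le(12/\beta_j^2)Y_{l+1}\le2^nY_{l+1}$. As $Y_{r+1}=n$, we conclude that $Y_0\le n2^{n^5}$.

Now $|\langle u,z-x^\circ\rangle|\le\kappa+X_0\le Y_0$, and $\kappa\le n2^{-n^6/2}$. So the values of any line at $z$ and at $x^\circ$ differ by at most $\kappa Y_0\le1/(2n^2)$. By the inner property (B2), some released inner piece has value at least
$$H_b-\frac1{i_b}-\frac1{2n^2}\ \ge\ H_b-\frac{1+1/n}{i_b}+\frac1{2n^2}\ \ge\ T_{b+1}(z),$$
where the last step uses (7). This proves (9).

It remains to compare the unreleased pieces with the released ones at $z$. There are four kinds.

- An unreleased inner piece of block $b$ is at most a released one, by the inner (B2).
- An inner piece of a later block is at most $T_{b+1}(z)$. Indeed, $x_t$ is orthogonal to the subspace of that block, so the inner (B1) applies.
- An unreleased mask with $s\le t$ equals a released mask, by (ii).
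- A mask with $s>t$ is at most $T_{b+1}(z)$, by (i).

Together with (8) and (9), this proves (B2).

**Property (B3).** Let $w_b$ be the vector given by the inner (B3) in block $b$. Summing over all $mn$ window starts $s$, put
$$w'=\frac u\kappa+\sum_bw_b-\frac1n\sum_sa_{s,j}.$$
The derivative along $w'$ of an inner piece of block $b$ is at most $(h_{i_b}-\mu)-\sqrt{1/i_b}=-\mu$. For a mask it equals $(h_i-\mu)-1\le-\mu$. By orthogonality,
$$\|w'\|^2\le\frac mn+mK+\frac mn\le mK\Big(1+\frac2n\Big).$$
Since $\sum_{i\le n}i^{-1/2}\ge2(\sqrt n-1)$, we have $n\mu^2\ge4(1-n^{-1/2})^2$. Thus $w=\sqrt d\,w'/\mu$ satisfies the derivative bound in (B3), and
$$\|w\|^2\le\frac{m^2K}4\cdot\frac{(1+6/n)(1+2/n)}{(1-n^{-1/2})^2}\le e^{6/\sqrt n}\,\frac{m^2K}4.\qquad∎$$

#### Completing the proof

*Choosing the levels.* We have $1/k\le2/(1+\gamma^2)\le4(1-\alpha)$, so the times $0,\dots,N$ lie in the first $5\nu$ windows. Let $n_0$ be the least power of 2 that is at least $64/\alpha$, and let $n_j=2^{n_{j-1}^6}$. For $j\ge1$,
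$$\log_2(12/\beta_j^2)\le2^{j+5}/\alpha\le n_{j-1}.$$

Let $J$ be the largest index with $n_J\le5\nu$, or $J=0$ if there is none. If $J=0$, apply Lemma 4 with $M=5\nu$. Otherwise, let $M\le10\nu$ be the least multiple of $n_{J-1}$ that is at least $5\nu$. Start from Lemma 4 on $n_0$ windows, and apply Lemma 5 to reach $n_1,\dots,n_{J-1}$ and finally $M$ windows. The sum $\sum_jn_j^{-1/2}$ is bounded by an absolute constant. In both cases, $(J,M,K)$ is attainable with
$$1\le K\le C\nu^24^{-J}.$$
Moreover, $\nu<n_{J+1}$ and $n_j^7\le2^{n_{j-1}^7}$. Hence
$$\log^*\nu\le J+1+\log^*(n_0^7)\le J+\log^*(1/\alpha)+C,$$
and so $1/K\ge c\,\Phi(N,\alpha)$.

*The objective.* Use the barrier rule on the first $M$ windows with $d=R^2/(4K+1)$. At time $t$, let $\varphi_t$ be the maximum of the constant $-2d$ and the pieces released so far. Give the guide the value and gradient at $x_t$ of the Moreau envelope
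$$x\mapsto\min_z\big\{\varphi_t(z)+\tfrac12\|z-x\|^2\big\}.$$
Causality makes this interaction well defined.

After the guide outputs $\hat x$, complete the history with $\Delta_t=0$, obtaining the full barrier $\mathcal P$. Choose a unit vector $a_*$ orthogonal to all frame vectors, all codes and $\hat x$. Dimension $3(J+1)Mk+N+2$ suffices for all these choices. Define
$$\psi_*(x)=-d+\sqrt d\,\langle a_*,x\rangle,\qquad\varphi=\max\Big\{-2d,\ \psi_*,\ \max_{\psi\in\mathcal P}\psi\Big\}.$$
Let $f$ be the Moreau envelope of $\varphi$. It is convex and has a 1-Lipschitz gradient.

*The answers are those of $f$.* For $t\le N$, let $z=\operatorname{prox}_{\varphi_t}(x_t)$. Then $x_t-z\in\partial\varphi_t(z)$, so $z$ is a shadow of $x_t$ and $\psi_*(z)=-d$. By (B2), $\varphi(z)=\varphi_t(z)$. Since $\varphi\ge\varphi_t$ everywhere, $z$ also equals $\operatorname{prox}_\varphi(x_t)$. The two envelopes therefore have the same value and the same gradient $x_t-z$ at $x_t$. So the guide, run on the fixed function $f$, produces the same targets and the same output.

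*The minimizer is near.* With $w$ from (B3), put $x^*=2\sqrt d\,w-\sqrt d\,a_*$. Then $\|x^*\|^2\le d(4K+1)=R^2$. The origin is a shadow of itself, so (B1) and (B3) give $\psi(x^*)\le-2d$ for all $\psi\in\mathcal P$. Also $\psi_*(x^*)=-2d$. Hence $f(x^*)=\min f=-2d$.

*The output is suboptimal.* Since $a_*\perp\hat x$,
$$f(\hat x)\ge\min_z\big\{\psi_*(z)+\tfrac12\|z-\hat x\|^2\big\}=-\tfrac32d.$$
Thus $f(\hat x)-\min f\ge d/2=R^2/(8K+2)\ge cR^2\Phi(N,\alpha)$. ∎

### Proof of Theorem 3

Run Algorithm 1 with $\mathsf P=\mathsf P_0$, $\epsilon=\frac12$ and $q=\lceil3/(1-\alpha)\rceil$, so that $\delta=\alpha^q\le1/20$. Let $\mathcal S_i$ be the affine hull of the codes seen through iteration $i$, with $\mathcal S_0=\{x_0\}$.

Replace Step 2 as follows. Let $\pi_i$ be the projection of $y_i$ onto $\mathcal S_{i-1}$, and let $x$ be the current code. Train for $q$ epochs on the target $x+y_i-\pi_i$, reaching a code $x'$. Set
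$$w_i=\pi_i+x'-x\in\mathcal S_i.$$
Since $\nabla f$ is affine, the guide knows $\nabla f(w_i)$. It can therefore compute Step 3 without moving the encoder to $w_i$. By (2), $E_i\le\delta\operatorname{dist}(y_i,\mathcal S_{i-1})$. The first iteration needs no training, and $E_1=0$.

Here $D_i=\|z_i-w_i\|$, and we set $D_0=0$. The updates give
$$v_i=\tfrac{i+1}2y_i-\tfrac{i-1}2z_{i-1}-\tfrac i4(w_i-z_i),\qquad y_{i+1}=\frac{iz_i+2v_i}{i+2}.$$
The points $y_i$, $z_{i-1}$ and $z_i$ lie within $E_i$, $D_{i-1}$ and $D_i$ of $\mathcal S_i$, respectively. Hence
$$\operatorname{dist}(y_{i+1},\mathcal S_i)\le E_i+D_{i-1}+2D_i,\tag{10}$$
and so $E_{i+1}^2\le6\delta^2(E_i^2+D_{i-1}^2+D_i^2)$. For $i\ge1$ we have $A_{i+1}\le3A_i$ and $A_{i+2}\le6A_i$. Summing with these weights gives
$$\sum_iA_iE_i^2\le18\delta^2\sum_iA_iE_i^2+54\delta^2\sum_iA_iD_i^2.$$
Thus $\sum_iA_iE_i^2\le\frac17\sum_iA_iD_i^2$. Lemma 1, with $\sigma=\epsilon=\frac12$ and $u=x^*$, now yields
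$$\frac{m(m+1)}{8L}\big(F(z_m)-F^*\big)+\frac3{14}\sum_{i=1}^m\frac{i(i+1)}8D_i^2\le R^2.\tag{11}$$

Take $m=1+\lfloor N/(2q)\rfloor$, so that $c\nu\le m\le C\nu$ and at most $N/2$ epochs are used. Then (11) proves the first bound for $z=z_m$.

By (11) and (10), all $D_i$ and $E_i$ are at most $CR$, and the code moves by at most $CR$ per iteration. The induction in Lemma 2 gives $\|z_m-x_0\|\le Cm^2R$. Spending the remaining epochs on the target $z$ therefore gives $\|x_N-z\|\le Cm^2R\,\alpha^{N/2}\le CRe^{-\nu/3}$. ∎
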